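# Synchronization by Heterogeneous Delays: Sharp Thresholds for Odd Attractive Coupling and Centered Gaussian Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean field approximation of weakly coupled identical oscillators, random delays convolve the coupling function with the distribution of the phase lags. Mallada and Tang used this to show that a wider distribution can help a network synchronize in phase. We determine how wide it must be, for odd couplings that are nonnegative on $(0,\pi)$ and Gaussian delays whose mean is a multiple of the period $T$. First, the mean field model on the complete graph synchronizes almost globally, for every such coupling and every network size, if and only if the standard deviation of the delay reaches an explicit threshold between $T/6$ and $1.0001\,T/6$. Below the threshold we construct a coupling with three stable clusters. Second, for $C^2$ couplings the same threshold governs, with probability tending to one, the stable phase-locked states of large networks with independent random lags. Third, on a ring of $N\ge5$ nodes we find the exact spread at which every such coupling fails to synchronize the mean field model. For $N=6$ it is again the same threshold. Finally, no delay distribution with standard deviation below $T/(12\sqrt3)$, Gaussian or not, works for all these couplings on all complete graphs.

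## I. Introduction

Networks of coupled oscillators model neural populations, chemical reactions and distributed clocks [1]. Signals in such networks arrive late, and the delay differs from link to link. When the coupling is weak, each delay acts as a phase lag [2].

Mallada and Tang [3] observed that a large all-to-all network with independent lags is approximated by a network without lags, whose coupling function is the original one convolved with the lag distribution. They concluded that heterogeneous delays can favor in-phase synchronization. In one of their simulations, widening the distribution destroys a state of three equidistant clusters. Smirnov and Pikovsky [4,5] later developed the same reduction and noted that a lag density with a single harmonic leaves a single harmonic in the coupling. For sine coupling, distributed delays were studied in [6].

This raises the question of how far the mechanism goes: how much heterogeneity guarantees synchronization when the shape of the coupling function is unknown? The closest general result we know is the criterion of Polyanskiy, Rigollet and Yao [7] for the complete graph. It applies to couplings close to a sine, and hence to sufficiently wide Gaussian lags, but it does not reach the threshold (Remark 1).

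We call a coupling *attractive* if it is odd, nonnegative on $(0,\pi)$ and not zero. For centered Gaussian lags of standard deviation $\sigma$, the answer is a constant $\sigma^*$ just above $\pi/3$. Our results concern the three factors singled out in [3].

- **Coupling** (Section IV). If $\sigma\ge\sigma^*$, every attractive coupling synchronizes the mean field model almost globally on every complete graph. No concavity, unimodality or continuity is needed. For every $\sigma<\sigma^*$ there is an analytic counterexample. We also prove the corresponding statements about phase-locked states of large networks with random lags and $C^2$ coupling.

- **Topology** (Section V A). Without delay, a suitable coupling synchronizes every connected graph on $N$ nodes [3,8]. With Gaussian lags, we find exactly when some attractive coupling still synchronizes the mean field model on a ring of $N\ge5$ nodes. The spread that makes every attractive coupling succeed on complete graphs is also the spread that makes every one fail on the ring of six.

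- **Delay** (Section V B). If a lag distribution works for all smooth attractive couplings on complete graphs, its symmetrization has a density bounded by $3/(2\pi)$. An example attains $8/9$ of this bound.

The main step shows that above the threshold a stable state has at most three clusters. More clusters would force the mean field to have many zeros, and an interpolation estimate then yields an unstable direction. Three clusters are excluded by a sharp comparison inequality for the heat kernel.

Section II describes the models, and Section III studies how Gaussian lags reshape a coupling function. Sections IV and V contain the results above, and Section VI lists what remains open. The proof for random lags is in the Appendix.

## II. Coupled Oscillators with Random Delays

### A. Phase Lags and Mean Field Approximation

Consider $N$ identical oscillators of period $T$, with phases in $\mathbb S^1=\mathbb R/2\pi\mathbb Z$. A delay $\eta_{ij}$ produces the lag $\psi_{ij}=2\pi\eta_{ij}/T$. In a rotating frame and after rescaling time, the weakly coupled all-to-all network is

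$$\dot\phi_i=\frac1N\sum_{j\ne i}f(\phi_j-\phi_i-\psi_{ij}).\tag{1}$$

The lags $\psi_{ij}=\psi_{ji}$, $i<j$, are independent with law $\gamma$ on $\mathbb S^1$. The mean field model of [3] is

$$\dot\phi_i=\frac1N\sum_{j\in\mathcal N_i}H(\phi_j-\phi_i),\qquad H(x)=(f*\gamma)(x)=\int f(x-\psi)\,d\gamma(\psi).\tag{2}$$

Here $\mathcal N_i$ is the set of neighbors of $i$. The graph is complete except in Section V A. We say that $H$ **synchronizes** a graph if, for almost every initial condition of (2), all phase differences tend to zero.

A $2\pi$-periodic function $f$ is **attractive** if it is odd, integrable over a period, nonnegative on $(0,\pi)$, and not almost everywhere zero.

A Gaussian delay with mean in $T\mathbb Z$ and standard deviation $\sigma T/(2\pi)$ gives the lag density

$$g_\sigma(x)=\frac1{\sqrt{2\pi}\,\sigma}\sum_{n\in\mathbb Z}e^{-(x+2\pi n)^2/(2\sigma^2)}=\frac1{2\pi}\sum_{k\in\mathbb Z}q^{k^2}e^{\mathrm ikx},\qquad q=e^{-\sigma^2/2}.\tag{3}$$

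Only the lag modulo $2\pi$ matters, so this law can be realized by positive delays. Note that $g_s*g_\sigma=g_{\sqrt{s^2+\sigma^2}}$.

If $-f$ is attractive, then so is $f(\cdot-\pi)$. Our Gaussian results therefore also cover repulsive coupling when the mean delay is an odd multiple of $T/2$.

### B. Stability and Cuts

A phase-locked orbit is a solution $\phi^*+\Omega t\mathbf 1$, taken up to a common rotation. It is **linearly unstable** if its Jacobian $J$ has an eigenvalue with positive real part. It is **exponentially stable** if all eigenvalues, apart from a simple zero, have negative real part. An exponentially stable orbit that is not in phase rules out synchronization.

When $H$ is odd, (2) is a gradient system and

$$y^TJy=-\frac1N\sum_{\text{edges }ij}H'(\phi_j-\phi_i)(y_i-y_j)^2.\tag{4}$$

An equilibrium on a connected graph is thus exponentially stable if all the weights $H'(\phi_j-\phi_i)$ are positive. It is linearly unstable if the weights across some cut have negative sum, which is the negative cut condition of [3].

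We also use the following consequence of Łojasiewicz's theorem and the center-stable manifold theorem [7, Section 2.1]. If $H$ is odd and real analytic, every trajectory of (2) converges to an equilibrium, and the initial conditions with a linearly unstable limit form a null set. So $H$ synchronizes a graph whenever all non-in-phase equilibria are linearly unstable.

## III. Effect of Delay on the Coupling Function

### A. Preliminaries

Define

$$p_\sigma=-g_\sigma',\qquad \lambda_\sigma=p_\sigma'/p_\sigma\quad\text{on }(0,\pi).$$

We drop the subscript when $\sigma$ is fixed.

**Claim 1.** *We have $g_\sigma(x)=\Theta(\cos x)$, where $\Theta$ is entire and $\Theta'>0$ on $[-1,1]$. On that interval, $R=\Theta''/\Theta'$ is positive, nonincreasing and convex, and $(1+c)R(c)$ is nondecreasing.*

*Proof.* Jacobi's triple product gives

$$2\pi\,\Theta(c)=\prod_{n\ge1}(1-q^{2n})(1+2q^{2n-1}c+q^{4n-2}).$$

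Each factor is positive and increasing on $[-1,1]$, so $\Theta'$ and $\Theta''$ are positive there. A partial product has all its zeros in $(-\infty,-1)$, and by Rolle's theorem so does its derivative. The ratio of its second to its first derivative is therefore $\sum_j(c+t_j)^{-1}$ with all $t_j>1$. Each term has the stated monotonicity and convexity properties, and these pass to the locally uniform limit. ∎

It follows that $p(x)=\sin x\,\Theta'(\cos x)$ is attractive and that

$$\lambda(x)=\cot x-\sin x\,R(\cos x).\tag{5}$$

With $c=\cos x$, we have $\lambda(x)/\sin x=c/(1-c^2)-R(c)$. This expression has positive derivative in $c$, is negative at $c=0$, and tends to $+\infty$ as $c\to1$. Hence $\lambda$ has a unique zero $b_\sigma$, which is simple and lies in $(0,\pi/2)$. We have $\lambda>0$ on $(0,b_\sigma)$ and $\lambda<0$ on $(b_\sigma,\pi)$. The number $b_\sigma$ is the inflection point of the lag density, and it depends continuously on $\sigma$.

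### B. Comparison of Couplings

The functions $p(x)$ and $p(\pi-x)$ are the two extreme shapes that an attractive coupling can approach after convolution.

**Claim 2.** *Let $f$ be attractive and $H=f*g_\sigma$. Then $H$ is odd, real analytic and positive on $(0,\pi)$, with $H'(0)>0>H'(\pi)$. Moreover,*

$$\lambda(x)<\frac{H'(x)}{H(x)}<-\lambda(\pi-x),\qquad 0<x<\pi.\tag{6}$$

*Proof.* Oddness and analyticity follow from (3). Since $f$ is odd, $H(x)=\int_0^\pi K(x,y)f(y)\,dy$, where

$$K(x,y)=g_\sigma(x-y)-g_\sigma(x+y)=\frac2\pi\sum_{k\ge1}q^{k^2}\sin kx\,\sin ky .$$

For $x,y\in(0,\pi)$ we have $\cos(x-y)>\cos(x+y)$. So $K>0$ by Claim 1, and $H>0$ on $(0,\pi)$. Also $H'(0)=2\int_0^\pi pf>0$.

The kernel $K$ is the transition density, at time $\sigma^2$, of Brownian motion killed on leaving $(0,\pi)$. The Karlin–McGregor theorem [9] gives

$$K(x_1,y_1)K(x_2,y_2)\ge K(x_1,y_2)K(x_2,y_1)\qquad(x_1<x_2,\ y_1<y_2).$$

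Divide by $2y_1$ and let $y_1\to0$, so that $K(x,y_1)/(2y_1)\to p(x)$. We find that $K(x,y)/p(x)$ is nondecreasing in $x$, that is,

$$\partial_xK(x,y)-\lambda(x)K(x,y)\ge0.$$

For fixed $x$, the left side is analytic in $y$. Its sine coefficients are positive multiples of $k\cos kx-\lambda(x)\sin kx$. If this quantity vanishes for $k=1$, it equals $-2\sin^2x\neq0$ for $k=2$. The left side is therefore positive for all but finitely many $y\in(0,\pi)$. Integrating against $f$ gives the first inequality of (6).

Finally, $f(\pi-\cdot)$ is attractive, and its convolution with $g_\sigma$ is $H(\pi-\cdot)$. Applying the above to it gives $H'(\pi)<0$ and the second inequality. ∎

We can now define the threshold.

**Claim 3.** *The function $b_\sigma$ is strictly increasing, with $b_\sigma/\sigma\to1$ as $\sigma\to0$ and $b_\sigma\to\pi/2$ as $\sigma\to\infty$. The unique solution $\sigma^*$ of $b_\sigma=\pi/3$ satisfies*

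$$\pi/3<\sigma^*<1.0001\,\pi/3 .$$

*Proof.* If $\tau^2=s^2+\sigma^2$ with $s>0$, then $p_\tau=p_s*g_\sigma$. By (6), $\lambda_\tau>\lambda_\sigma$, so $b_\tau>b_\sigma$.

The two limits follow from (3). For fixed $t$, $\sigma^3g_\sigma''(\sigma t)\to(t^2-1)e^{-t^2/2}/\sqrt{2\pi}$ as $\sigma\to0$. As $\sigma\to\infty$, $\pi g_\sigma''(x)/q\to-\cos x$.

Since $g_\sigma''=-p\lambda$, the sign of $g''_\sigma(\pi/3)$ is that of $\pi/3-b_\sigma$. For $\sigma^2=r\pi^2/9$, it is also the sign of

$$1-r+\sum_{n\ne0}\big((6n+1)^2-r\big)\exp\Big(-\frac{(6n+1)^2-1}{2r}\Big).$$

This is positive at $r=1$. At $r=1.0002$, the term $n=-1$ is below $1.5\cdot10^{-4}$ and the other terms of the sum total less than $10^{-8}$, so the expression is negative. ∎

## IV. Complete Graph Topology

### A. Three Stable Clusters below the Threshold

Equidistant clusters are a classical obstruction to synchronization [10]. The three-cluster state appears in the simulations of [3], and a similar obstruction is given in [7, Corollary 2.6]. The next example keeps this state stable for any $\sigma<\sigma^*$.

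**Example 1.** Let $\sigma<\sigma^*$. Choose $s>0$ with $\tau=\sqrt{s^2+\sigma^2}<\sigma^*$, and set

$$f(x)=p_s(\pi-x).$$

This coupling is attractive and analytic, with a single maximum in $(0,\pi)$. Its convolution with $g_\sigma$ is $H(x)=p_\tau(\pi-x)$. Hence $H'(x)>0$ for $|x|<\pi-b_\tau$, and $\pi-b_\tau>2\pi/3$.

If $3$ divides $N$, three equal clusters at $0$ and $\pm2\pi/3$ form an equilibrium of (2). All weights in (4) are positive, so it is exponentially stable.

The same holds for all sufficiently large $N$. Fix one cluster at $0$ and treat the three mass fractions as parameters. The equidistant state is a nondegenerate minimum of the potential in the other two positions. By the implicit function theorem it persists for fractions near $1/3$, and all weights remain positive.

### B. Bounding the Number of Clusters

We work with probability measures $\mu$ on $\mathbb S^1$, since the Appendix needs this generality. For continuous $v:\mathbb S^1\to\mathbb R$, define

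$$F_\mu(x)=\int H(x-y)\,d\mu(y),\qquad Q_\mu(v)=\frac12\iint H'(x-y)\big(v(x)-v(y)\big)^2d\mu(x)\,d\mu(y).$$

If $\mu$ is the empirical measure of $\phi$, then (2) reads $\dot\phi_i=-F_\mu(\phi_i)$. With $y_i=v(\phi_i)$, (4) reads $y^TJy=-NQ_\mu(v)$.

The first claim says that a function with many zeros cannot have large low harmonics unless its high harmonics are large too.

**Claim 4.** *If a smooth real function $\sum_{k\in\mathbb Z}c_ke^{\mathrm ikx}$ has seven distinct zeros on $\mathbb S^1$, then*

$$|c_1|\le\sum_{k\ge4}\frac{k^2(k^2-4)(k^2-9)}{24}|c_k|,\qquad |c_3|\le\sum_{k\ge4}\frac{k^2(k^2-1)(k^2-4)}{360}|c_k| .$$

*Proof.* Let the zeros be $x_1,\dots,x_7$. Put $\zeta_l=e^{\mathrm ix_l}$ and $e_k=(\zeta_1^k,\dots,\zeta_7^k)$. The vectors $e_j$ with $j\in E_0=\{-3,\dots,3\}$ form a basis of $\mathbb C^7$. Write $e_k=\sum_{j\in E_0}d_{jk}e_j$. Since $\sum_kc_ke_k=0$, we get

$$c_j=-\sum_{|k|\ge4}d_{jk}c_k,\qquad j\in E_0.$$

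For a set $E$ of seven integers, let $D(E)=\det(e_n)_{n\in E}$, and let $\Delta(E)$ be the product of the positive pairwise differences in $E$. Up to a sign and a power of $\zeta_1\cdots\zeta_7$, the ratio $D(E)/D(E_0)$ is a Schur polynomial in the $\zeta_l$. Its coefficients are nonnegative and sum to $\Delta(E)/\Delta(E_0)$ [11, Sections I.3 and I.5]. Since $|\zeta_l|=1$, Cramer's rule gives

$$|d_{jk}|\le\prod_{n\in E_0\setminus\{j\}}\frac{|k-n|}{|j-n|}=\frac{|k|(k^2-1)(k^2-4)(k^2-9)}{|k-j|\,(3+j)!\,(3-j)!}.$$

Take $j=1$ and $j=3$, and combine the terms $k$ and $-k$ using $|c_{-k}|=|c_k|$. ∎

We combine this with the test functions $\cos$ and $\sin$, a standard choice for the Kuramoto model [12].

**Claim 5.** *Let $\sigma\ge\pi/3$, let $f$ be attractive, and let $H=f*g_\sigma$. If $F_\mu$ has seven distinct zeros, then $Q_\mu(\cos)+Q_\mu(\sin)<0$.*

*Proof.* Write $H(x)=\sum_{k\ge1}a_k\sin kx$, where $a_k=\frac2\pi q^{k^2}\int_0^\pi f(y)\sin ky\,dy$. Since $a_1>0$, we may scale $f$ so that $a_1=1$.

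On $[0,\pi]$ we have $|\sin ky|\le k\sin y$ and $\sin3y\ge-\sin y$. Therefore $|a_k|\le kq^{k^2-1}$ and $a_3\ge-q^8$. As $q\le e^{-\pi^2/18}<0.578$, this gives

$$|a_2|<0.387,\quad a_3>-0.013,\quad |a_4|<0.00108,\quad |a_5|<10^{-5},\quad \sum_{k\ge6}k^6|a_k|<0.002 .$$

Let $r_k=|\int e^{\mathrm ikx}d\mu|$, so that $r_0=1$ and $r_k\le1$. For $k\ge1$, the $k$-th Fourier coefficient of $F_\mu$ has modulus $|a_k|r_k/2$. Claim 4 yields

$$r_1\le56|a_4|+350|a_5|+\frac{0.002}{24}<0.07,\qquad |a_3|r_3\le8|a_4|+35|a_5|+\frac{0.002}{360}<0.01 .$$

Expanding $H'(x)(1-\cos x)$ in cosines gives

$$Q_\mu(\cos)+Q_\mu(\sin)=\sum_{k\ge1}S_k,\qquad S_k=ka_k\Big(r_k^2-\frac{r_{k-1}^2+r_{k+1}^2}2\Big).$$

For the first two terms,

$$S_1+S_2=r_1^2-\tfrac12+(2a_2-\tfrac12)r_2^2-a_2(r_1^2+r_3^2)\le r_1^2-\tfrac12+|a_2|(1+r_1^2)<-0.1 .$$

The first inequality is immediate when $a_2<0$. When $a_2\ge0$ it follows from $2a_2-\frac12\le a_2$.

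If $a_3\ge0$, then $S_3\le3a_3r_3<0.03$. If $a_3<0$, then $S_3\le3|a_3|<0.039$. Finally, $\sum_{k\ge4}S_k\le\sum_{k\ge4}k|a_k|<0.005$. The total is negative. ∎

### C. Almost Global Synchronization

The estimate above has room to spare. The exact value of $\sigma^*$ enters through the next inequality, which handles three clusters.

**Claim 6.** *If $\sigma\ge\sigma^*$, $0<x\le y$ and $x+2y\le\pi$, then $\lambda(x)+\lambda(y)\ge0$.*

*Proof.* Since $b_\sigma\ge\pi/3$, both terms are nonnegative when $y\le\pi/3$. Otherwise $c=\cos y\in(0,\frac12)$ and $x\le\pi-2y<\pi/3$.

By (5), $\lambda(\pi/3)\ge0$ means $R(\frac12)\le\frac23$. Claim 1 then gives $R(c)\le1/(1+c)$ and $R(\cos x)\le\frac23$. Hence

$$\lambda(y)\ge-\frac{1-2c}{\sin y},\qquad \lambda(x)\ge\cot x-\tfrac23\sin x .$$

The last expression decreases on $(0,\pi/2)$. Evaluating it at $\pi-2y$ gives

$$\lambda(x)\ge\frac{1-2c}{\sin y}\cdot\frac{(1+2c)(3-2c^2)}{6c}.$$

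The second factor exceeds $1$, because $1+2c\ge4c$ and $3-2c^2\ge\frac52$. ∎

**Claim 7.** *Let $\sigma\ge\sigma^*$, let $f$ be attractive, and let $H=f*g_\sigma$. Suppose that $F_\mu=0$ on the support of $\mu$ and that $Q_\mu(v)\ge0$ for all continuous $v$. Then $\mu$ is a point mass.*

*Proof.* By Claim 5, $F_\mu$ has at most six zeros. So $\mu$ consists of finitely many atoms $\theta_1,\dots,\theta_n$, listed in cyclic order, with masses $m_i>0$.

As in [7], consider the cut that isolates one cluster. If $v_i$ equals $1$ at $\theta_i$ and $0$ at the other atoms, then

$$0\le Q_\mu(v_i)=\sum_{j\ne i}m_im_jH'(\theta_j-\theta_i)=m_i\big(F_\mu'(\theta_i)-m_iH'(0)\big).\tag{7}$$

Thus $F_\mu$ crosses zero upward at every atom, and it has another zero between consecutive atoms. Hence $2n\le6$.

Suppose $n=2$. Then $H(\theta_2-\theta_1)=0$, so the atoms are antipodal. Since $H'(\pi)<0$, this contradicts (7).

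Suppose $n=3$. Let $\Delta_i\in(0,2\pi)$ be the length of the arc from $\theta_i$ to $\theta_{i+1}$. The equations $F_\mu(\theta_i)=0$ say that $m_im_{i+1}H(\Delta_i)$ has the same value $\kappa$ for all three arcs. Some arc is shorter than $\pi$, so $\kappa>0$, and therefore all three are shorter than $\pi$.

The positive numbers $\pi-\Delta_i$ sum to $\pi$. Let $x\le y$ be the two smallest, so that $x+2y\le\pi$, and let $\theta_i$ be the common endpoint of their arcs. By (6) and Claim 6,

$$Q_\mu(v_i)=\kappa\Big(\frac{H'(\pi-x)}{H(\pi-x)}+\frac{H'(\pi-y)}{H(\pi-y)}\Big)<-\kappa\big(\lambda(x)+\lambda(y)\big)\le0 .$$

This again contradicts (7). So $n=1$. ∎

Applied to empirical measures, Claim 7 shows that every non-in-phase equilibrium of (2) is linearly unstable. Together with Section II B and Example 1, this proves our main result.

**Proposition 1 (Sharp threshold).** *Consider the mean field model (2) with $H=f*g_\sigma$.*

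*(a) If $\sigma\ge\sigma^*$, then $H$ synchronizes the complete graph on $N$ nodes for every attractive $f$ and every $N$.*

*(b) If $\sigma<\sigma^*$, there is an analytic attractive $f$ for which the complete graph has an exponentially stable three-cluster equilibrium whenever $N$ is divisible by $3$ or sufficiently large.*

**Remark 1.** The criterion of [7, Theorem 2.1] requires

$$\int_{-\pi}^{\pi}(H''')_+\le\Big(\frac4t+\frac2\pi\Big)H'(0),\qquad\text{where }H'<0\text{ on }(t,\pi].$$

The functions covered by (a) come arbitrarily close to $p_{\sigma^*}(\pi-x)$. For this limit, normalized by $a_1=1$, we have $t\ge2\pi/3$ and $H'(0)<0.34$, so the right side is below $0.87$. The second harmonic alone shows that the left side is at least $8\pi q^3>4.8$. The criterion thus fails by a factor of more than five. The complete graph results of [3] assume that the coupling has its maximum at $\pi/2$, which also fails here.

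### D. The Network with Random Lags

System (1) is in general not a gradient system, and closeness to (2) over finite times does not determine its stable states. We show that the threshold nevertheless carries over to phase-locked orbits. It also tolerates small changes in the lag law, such as an error in the mean or a truncation of the tails.

**Proposition 2 (Random lags).** *Let $\epsilon>0$. In each case below there is a weak neighborhood $\mathcal U$ of $g_\sigma$, depending on $f$, $\sigma$ and $\epsilon$, such that for every $\gamma\in\mathcal U$ the conclusion holds with probability tending to $1$ as $N\to\infty$.*

*(a) Let $\sigma\ge\sigma^*$, and let $f$ be attractive and $C^2$. Then exactly one phase-locked orbit of (1) is not linearly unstable. It is exponentially stable, and its phases lie in an arc of length $\epsilon$.*

*(b) Let $\sigma<\sigma^*$, and let $f$ be the coupling of Example 1. Then (1) has an exponentially stable phase-locked orbit with $\phi_j^*$ within $\epsilon$ of $2\pi j/3$ for every $j$.*

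The Appendix proves this by reducing uniqueness to Claim 7.

## V. Effect of Topology and of the Delay Distribution

### A. Ring Topology

On a ring, (2) is the mean field description of a cycle of large populations, each internally in phase and linked all-to-all to its two neighbors. Here heterogeneity is harmful. By (6), $H'>0$ on $[0,b_\sigma]$ for every attractive $f$, and this stabilizes twisted states. To show that the resulting bound is exact, we need one more property of $p$.

**Claim 8.** *If $0<\alpha<b_\sigma<\beta<\pi$ and $p(\alpha)=p(\beta)$, then $\sin\frac\alpha2\,\sin\frac\beta2\le\sin^2\frac{b_\sigma}2$.*

*Proof.* Put $z=1-\cos x=e^t$ and $L(t)=\log p(x)$. Let $t_\alpha,t_b,t_\beta$ correspond to $x=\alpha,b_\sigma,\beta$. Since $p=\sqrt{z(2-z)}\,\Theta'(1-z)$,

$$L'(t)=\frac12-\frac z{2(2-z)}-zR(1-z).$$

By Claim 1, both subtracted terms are increasing and convex in $z$, hence convex in $t$. So $L'$ is concave.

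As $L'(t_b)=0$, we get $L'(t_b+s)+L'(t_b-s)\le0$. Integrating over $0\le s\le t_\beta-t_b$ gives $L(t_\alpha)=L(t_\beta)\le L(2t_b-t_\beta)$. The function $L$ is strictly increasing below $t_b$, so $t_\alpha+t_\beta\le2t_b$. The claim follows from $z=2\sin^2(x/2)$. ∎

**Proposition 3 (Rings).** *Let $N\ge5$. There is an attractive $f$ for which $f*g_\sigma$ synchronizes the ring on $N$ nodes if and only if $b_\sigma<2\pi/N$. For $N=6$, this condition is $\sigma<\sigma^*$.*

*Proof.* If $b_\sigma\ge2\pi/N$, then (6) gives $H'(2\pi/N)>0$ for every attractive $f$. The twisted equilibrium $\phi_j=2\pi j/N$ is then exponentially stable.

Now let $b_\sigma<2\pi/N$. Take $f=p_s$, so that $H=p_\tau$ with $\tau^2=s^2+\sigma^2$, and choose $s$ so small that $b_\tau<2\pi/N$.

Consider a non-in-phase equilibrium. The value $H(\phi_{j+1}-\phi_j)$ is the same on all edges, and after a reflection we may assume that it is nonnegative. The phase differences then lie in $[0,\pi]$, and their sum is a positive multiple of $2\pi$. At least one of them exceeds $b_\tau$. If two do, those two edges form a negative cut and the equilibrium is linearly unstable.

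It remains to exclude the case where exactly one difference $\beta$ exceeds $b_\tau$. The others then share a value $\alpha<b_\tau$ with $H(\alpha)=H(\beta)$. The sum is below $3\pi$, so $(N-1)\alpha+\beta=2\pi$. Thus $\frac\pi{N-1}\le\alpha<\frac{2\pi}N$. In particular $H(\beta)>0$, so $\beta<\pi$.

Along the line $\beta=2\pi-(N-1)\alpha$, the function $\sin\frac\alpha2\sin\frac\beta2$ is log-concave for $\alpha\in[\frac\pi{N-1},\frac{2\pi}N]$. Comparing with the endpoints gives

$$\sin\frac\alpha2\,\sin\frac\beta2\ge\min\Big\{\sin\frac\pi{2(N-1)},\ \sin^2\frac\pi N\Big\}=\sin^2\frac\pi N .$$

Here we used $\sin\frac\pi{2(N-1)}\ge\frac3{2(N-1)}\ge\sin^2\frac\pi N$. The second inequality holds by evaluation for $N=5$, and from $\sin x\le x$ for $N\ge6$. Since $b_\tau<2\pi/N$, this contradicts Claim 8. ∎

**Remark 2.** Without delay, [3] guarantees synchronization on every connected graph for couplings that increase up to some $b\le\pi/(N-1)$ and then decrease. Under Gaussian lags, no attractive coupling can offer such a guarantee in (2) once $b_\sigma\ge2\pi/N$. By Claim 3, this happens at a delay standard deviation of $(1+o(1))\,T/N$.

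### B. A Lower Bound for Every Distribution

One may hope that a better designed distribution needs far less heterogeneity than the Gaussian. It can gain only a constant factor. Call a law $\gamma$ on $\mathbb S^1$ **universal** if $f*\gamma$ synchronizes all complete graphs for every smooth attractive $f$. Let $\gamma_e$ be the average of $\gamma$ and its reflection about $0$.

**Proposition 4 (Arbitrary distributions).** *If $\gamma$ is universal, then $\gamma_e$ has a density bounded by $3/(2\pi)$. Consequently the delay has standard deviation at least $T/(12\sqrt3)$, and at least $T/(6\sqrt3)$ if $\gamma$ is even. On the other hand, the even density $(1+\cos x)^2/(3\pi)$, whose maximum is $4/(3\pi)$, is universal.*

*Proof.* Let $f$ be smooth and attractive. The odd part of $H=f*\gamma$ is $H_o=f*\gamma_e$.

For $N=2$, the phase difference obeys $\dot x=-H_o(x)$, so synchronization requires $H_o'(0)\ge0$. For $N=3$, the equidistant state is phase-locked. Its Jacobian is circulant, and the two nontrivial eigenvalues have real part $-H_o'(2\pi/3)$. So synchronization requires $H_o'(2\pi/3)\le0$.

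Apply both conditions to $f*g_s$, where $f$ is now any attractive function, and put $\rho=\gamma_e*g_s$. We have

$$(f*\rho)'(x)=\int_0^\pi\big(\rho'(x-y)-\rho'(x+y)\big)f(y)\,dy .$$

Since $f$ is arbitrary, it follows that for $y\in[0,\pi]$,

$$\rho'(y)\le0,\qquad \rho'(\tfrac{2\pi}3-y)\le\rho'(\tfrac{2\pi}3+y).$$

The first inequality gives $\max\rho=\rho(0)$. In the second, take $y=\frac{2\pi}3+t$ with $0\le t\le\frac\pi3$. It becomes $\rho'(t)\ge\rho'(\frac{2\pi}3-t)$, so $\rho(t)+\rho(\frac{2\pi}3-t)\ge\rho(0)$. Integrating over $t$,

$$\frac\pi3\,\rho(0)\le\int_0^{2\pi/3}\rho\le\frac12 .$$

Thus $\gamma_e*g_s\le3/(2\pi)$ for all $s$, and letting $s\to0$ gives the density bound.

The real-valued lag therefore has a density bounded by $3/\pi$, or by $3/(2\pi)$ when $\gamma$ is even. A density bounded by $M$ has variance at least $1/(12M^2)$, which gives the bounds on the delay.

For the density $(1+\cos x)^2/(3\pi)$, the function $H$ is a positive multiple of $\sin x+a\sin2x$ with $|a|<\frac12$. So $H>0$ on $(0,\pi)$ and $H'(0)>0>H'(\pi)$. At an equilibrium that is not linearly unstable, (7) shows that $F_\mu$ is a nonzero trigonometric polynomial of degree at most $2$. It has at most four zeros, so there are at most two clusters. Two clusters are excluded as in Claim 7, and Section II B completes the proof. ∎

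## VI. Conclusion

For odd attractive coupling and centered Gaussian lags, a delay spread of almost exactly one sixth of the period is necessary and sufficient for every coupling to synchronize the mean field model on every complete graph. Three equidistant clusters are the last obstruction to disappear. The same spread rules out synchronization on every ring of six or more nodes.

Three questions remain open. Proposition 2 concerns phase-locked orbits and does not exclude other attractors of the random network. We have not determined the threshold when the mean lag is not centered, in which case $H$ is no longer odd. Finally, we know only that the supremum of the peak heights of even universal densities lies between $4/(3\pi)$ and $3/(2\pi)$.

## Appendix: Proof of Proposition 2

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The Jacobian of (1) is not symmetric, so we need the following variant of an estimate of Kahan [13].

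**Claim 9.** *Let $J$ be a real $N\times N$ matrix with no eigenvalue of positive real part, and let $(J-J^T)/2=K_1+K_2$. Then every real $y$ satisfies*

$$y^TJy\le2\big(\|K_1\|_F+\lceil\log_2N\rceil\,\|K_2\|\big)|y|^2 .$$

*Proof.* Take a Schur decomposition $U^*JU=D+Y$, with $D$ diagonal and $Y$ strictly upper triangular. Then $y^TJy\le\|Y\|\,|y|^2$. Moreover, $Y/2$ is the strictly upper triangular part of $U^*(K_1+K_2)U$.

Taking this part does not increase the Frobenius norm. It increases the operator norm by a factor of at most $\lceil\log_2N\rceil$. Indeed, splitting the indices into halves leaves one off-diagonal block and two smaller triangles on the block diagonal, and the bound follows by induction. ∎

**Concentration.** Let $\bar\phi=0$ in case (a), and $\bar\phi_j=2\pi j/3$ in case (b). Write $f(x)=\sum_{k\ne0}c_ke^{\mathrm ikx}$. Since $f$ is $C^2$, we have $\sum|kc_k|<\infty$.

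Put $\hat\gamma_k=\int e^{-\mathrm ik\psi}d\gamma$. Let $W_k$ be the matrix with off-diagonal entries $e^{-\mathrm ik\psi_{ij}}-\hat\gamma_k$ and diagonal entries $-\hat\gamma_k$. Writing $e^{\mathrm ik\phi}$ for the vector with entries $e^{\mathrm ik\phi_j}$, define

$$u_i(x,\phi):=\frac1N\sum_{j\ne i}f(\phi_j-x-\psi_{ij})=\frac1N\sum_j(f*\gamma)(\phi_j-x)+\frac1N\sum_kc_ke^{-\mathrm ikx}(W_ke^{\mathrm ik\phi})_i .\tag{8}$$

The vector field of (1) is $V_i(\phi)=u_i(\phi_i,\phi)$.

A real symmetric matrix with independent, centered, uniformly bounded entries has expected norm $O(\sqrt N)$ [14, Corollary 4.4.8]. Applying this to the off-diagonal real and imaginary parts gives $\mathbb E\|W_k\|=O(\sqrt N)$. Hoeffding's inequality and a union bound give $\mathbb E\|W_ke^{\mathrm ik\bar\phi}\|_\infty=O(\sqrt{N\log N})$. Both bounds are uniform in $k$ and $\gamma$. By Markov's inequality,

$$\sum_k|kc_k|\big(\|W_k\|+\|W_ke^{\mathrm ik\bar\phi}\|_\infty\big)\le N^{2/3}\tag{9}$$

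holds with probability tending to $1$.

It suffices to find $\mathcal U$ and $N_0$ such that (9) implies the conclusion for $\gamma\in\mathcal U$ and $N\ge N_0$. The weak topology is metrizable. We may therefore take an arbitrary sequence of systems satisfying (9), with $N\to\infty$ and $\gamma\to g_\sigma$, and prove the conclusion for all but finitely many of them. The rest of the proof is deterministic.

**Basic estimates.** Along the sequence, $f*\gamma\to H=f*g_\sigma$ in $C^1$. Let $\bar F=F_{\bar\mu}$, where $\bar\mu$ is the limit of the empirical measures of $\bar\phi$. In both cases there is $c>0$ with $H'(\bar\phi_j-\bar\phi_i)\ge2c$ for all $i,j$. Also $\bar F(\bar\phi_i)=0$ and $\bar F'(\bar\phi_i)\ge2c$.

From (8), (9) and the Lipschitz continuity of $f$ and $f'$,

$$\max_i\big\|u_i(\cdot,\bar\phi+w)+\bar F\big\|_{C^1}\le\frac CN\sum_j|w_j|+o(1),\tag{10}$$

uniformly in $w\in\mathbb R^N$, where $C$ depends only on $f$.

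At any $\phi$, the Jacobian of $V$ is

$$J=M-\operatorname{diag}(M\mathbf 1),\qquad M=A+Z,\qquad A_{ij}=\frac1N(f*\gamma)'(\phi_j-\phi_i).\tag{11}$$

Here $Z=\frac1N\sum_k\mathrm ikc_kD_k^*W_kD_k$ with $D_k=\operatorname{diag}(e^{\mathrm ik\phi})$, so $\|Z\|\le N^{-1/3}$. The diagonal entries are $J_{ii}=-(M\mathbf 1)_i=\partial_xu_i(\phi_i,\phi)$.

**Stability and local uniqueness.** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $B=\{w\perp\mathbf 1:\|w\|_\infty\le\delta\}$. Let $\bar J$ be the Jacobian at $\bar\phi$ of (2) with coupling $H$. By (4), $y^T\bar Jy\le-2c|y|^2$ for $y\perp\mathbf 1$.

On $\bar\phi+B$ we have $\|J-\bar J\|\le C'\delta+o(1)$. This follows from (11) for the matrix $M$ and from (10) for the diagonal term. Fix $\delta<\epsilon/2$ so small that $C'\delta<c$ and that $\bar F'>0$ within distance $\delta$ of every $\bar\phi_i$. For large $N$,

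$$y^TJy\le-c|y|^2\qquad\text{on }\bar\phi+B,\text{ for all }y\perp\mathbf 1 .\tag{12}$$

Phase-locked orbits through $\bar\phi+B$ correspond to zeros of $\Pi V(\bar\phi+w)$. Since $B$ is convex, (12) shows that there is at most one such zero, and that its orbit is exponentially stable.

**Existence.** Solve $\dot w=\Pi V(\bar\phi+w)$ with $w(0)=0$. While $w\in B$, (12) gives $|\dot w(t)|\le e^{-ct}|V(\bar\phi)|$. By (10), $|V(\bar\phi)|=o(\sqrt N)$. Hence $\frac1N\sum_j|w_j(t)|=o(1)$ during this time.

Applying (10) again, $V_i=-\bar F(\bar\phi_i+w_i)+o(1)$. The mean of the $V_i$ is $o(1)$, because $|\bar F(\bar\phi_i+w_i)|=O(|w_i|)$. Therefore

$$\dot w_i=-\bar F(\bar\phi_i+w_i)+o(1),$$

uniformly in $i$ and $t$. For large $N$, this velocity points strictly inward at $w_i=\pm\delta$. So $w$ stays in $B$ and converges to a zero of $\Pi V$. This proves (b) and the existence statement in (a).

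**Global uniqueness in (a).** Suppose that infinitely many systems in the sequence have another phase-locked orbit $\phi+\Omega_Nt\mathbf 1$ that is not linearly unstable. Pass to a subsequence along which the empirical measures of $\phi$ converge to some $\mu$ and the bounded numbers $\Omega_N$ converge to some $\Omega$.

By (8) and the operator norm bound in (9),

$$\frac1N\sum_i\big(\Omega_N+F_\mu(\phi_i)\big)^2\to0 .$$

So $F_\mu=-\Omega$ on the support of $\mu$. Since $H$ is odd, $\int F_\mu\,d\mu=0$, and thus $\Omega=0$.

Because $H'$ is even, the antisymmetric part of $A$ has Frobenius norm $o(1)$. The antisymmetric part of $Z$ has operator norm at most $N^{-1/3}$. Claim 9 gives

$$y^TJy\le o(1)\,|y|^2\qquad\text{uniformly in }y.\tag{13}$$

Take $y_i=v(\phi_i)$ with $v$ continuous. In $\frac1Ny^TJy$, the terms involving $Z$ contribute at most $2\|v\|_\infty^2\|Z\|$ in absolute value, while those involving $A$ converge to $-Q_\mu(v)$. Hence $Q_\mu(v)\ge0$. By Claim 7, $\mu$ is a point mass, which we rotate to $0$.

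Represent the phases in $(-\pi,\pi]$. Then $\frac1N\sum_j|\phi_j|\to0$, and (10) gives

$$\Omega_N=-H(\phi_i)+o(1),\qquad J_{ii}=-H'(\phi_i)+o(1),$$

uniformly in $i$. The first relation places every $\phi_i$ within $o(1)$ of $0$ or $\pm\pi$. The second excludes $\pm\pi$, since $H'(\pi)<0$ and (13) implies $J_{ii}\le o(1)$.

So $\|\phi\|_\infty\to0$, and $\Pi\phi\in B$ for large $N$. By local uniqueness, this orbit is the one already constructed, which is a contradiction. ∎
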